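# A short proof of the properties of the maximal covariation predictor for stable random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karcher, Shmileva and Spodarev extrapolate an $\alpha$-stable random field, $\alpha\in(1,2]$, by maximizing the covariation with the unknown value under a scale constraint. We give a short proof of their theorem on the existence, uniqueness, exactness and continuity of this predictor. Its weights are a multiple of the minimizer of a strictly convex function on the whole of $\mathbb R^n$, and all four properties can be read off from this representation. The same elementary lemma yields their theorem on the least scale predictor.

## 1. Introduction

Spatial data with heavy tails are often modelled by $\alpha$-stable random fields. For $\alpha<2$ these fields have infinite variance, so kriging has to be replaced by methods built on the scale parameter or the covariation.

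Let a stable field $X$ be observed at $t_1,\dots,t_n\in\mathbb R^d$. We consider predictors of $X(t_0)$ of the form

$$X_\lambda=\sum_{i=1}^n\lambda_iX(t_i),\qquad \lambda\in\mathbb R^n.$$

Karcher, Shmileva and Spodarev [7] study three choices of $\lambda$. Two of them, the least scale linear (LSL) and the covariation orthogonal linear predictor, extend earlier methods. Their new method is the maximization of covariation linear (MCL) predictor, and their main result [7, Theorem 14] states that it exists and is unique, exact and continuous under natural conditions. We prove this result, in a slightly stronger form, as Theorem 3 below.

The proof in [7] needs a separate argument for each property. Existence comes from compactness of the constraint set. Uniqueness comes from the equality case of Minkowski's inequality and the support sets of strictly convex bodies. Exactness is derived from the Lagrange equations, and continuity from a stability theorem for optimization over converging sets. Spodarev, Shmileva and Roth [10, Theorem 10] shorten the last step by rescaling the convex body and passing to a limit of support sets. For existence, uniqueness and the description by support sets they rely on [7]. Theirs is the simplest treatment we know of. Related results are the solution of the Gaussian problem in [2] and the continuity of extremal elements in uniformly convex spaces [5].

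Our approach is to remove the constraint at the start. The remaining problem is controlled by the strict convexity of $u\mapsto|u|^\alpha$ on the real line, and none of the arguments listed above is needed. The two devices we use are classical. Everett [4] observed that a free optimizer of a Lagrangian solves the constrained problem at the level which it attains. The argument for the convergence of minimizers is that of Hjort and Pollard [6, Lemma 2]. Our contribution is to apply them to the MCL problem, and both are proved in full here.

Section 2 fixes the notation and states the one lemma we need. Section 3 contains the results, and Section 4 comments on the method. All proofs are given in the Appendix.

## 2. Preliminaries

Let $1<\alpha\le2$, and let $M$ be an $\alpha$-stable random measure on $E$ with control measure $m$ and arbitrary skewness. As in [7], we consider fields

$$X(t)=\int_Ef_t(x)\,M(dx),\qquad f_t\in L^\alpha(E,m),\quad t\in\mathbb R^d.$$

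We write $\|\cdot\|_\alpha$ for the norm of $L^\alpha(E,m)$, $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $v^{\langle p\rangle}=|v|^p\operatorname{sign}(v)$.

We use the following standard facts about stable integrals $Y=\int g\,dM$ and $Z=\int h\,dM$, see [9, Chapter 3]. The integral is linear in the kernel. The scale parameter of $Y$ is $\|g\|_\alpha$, so that $|\mathbb Ee^{iY}|=\exp(-\|g\|_\alpha^\alpha)$. Convergence of integrals in probability is equivalent to convergence of their kernels in $L^\alpha(E,m)$. Finally, the *covariation* of $Y$ on $Z$ is given by

$$[Y,Z]_\alpha=\int_E g\,h^{\langle\alpha-1\rangle}\,dm .$$

Let $\kappa(s,t)=[X(s),X(t)]_\alpha$ be the *covariation function*, and put

$$g_\lambda=\sum_{i=1}^n\lambda_if_{t_i},\qquad N(\lambda)=\|g_\lambda\|_\alpha,\qquad \sigma(t)=\|f_t\|_\alpha=\kappa(t,t)^{1/\alpha},\qquad a(t)=\big(\kappa(t_i,t)\big)_{i=1}^n .$$

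Then $X_\lambda$ has scale $N(\lambda)$, $X(t)$ has scale $\sigma(t)$, and $[X_\lambda,X(t)]_\alpha=\langle\lambda,a(t)\rangle$.

**Definition 1 (Full-dimensionality).** The vector $(X(t_1),\dots,X(t_n))^{\mathsf T}$ is *full-dimensional* if its spectral measure $\Gamma$ is not concentrated on a hyperplane through the origin.

By the definition of a spectral measure,

$$N(\lambda)^\alpha=-\log|\mathbb Ee^{iX_\lambda}|=\int_{\mathbb S^{n-1}}|\langle\lambda,s\rangle|^\alpha\,\Gamma(ds).$$

So full-dimensionality means that $N(\lambda)>0$ for all $\lambda\ne0$. In that case $N$ is a norm on $\mathbb R^n$, and $g_\lambda\neq g_{\lambda'}$ on a set of positive measure whenever $\lambda\ne\lambda'$. Since $u\mapsto|u|^\alpha$ is strictly convex, it follows that for every $h\in L^\alpha(E,m)$,

$$\lambda\mapsto\|g_\lambda-h\|_\alpha^\alpha\quad\text{is strictly convex on }\mathbb R^n. \tag{1}$$

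**Lemma 1 (Minimizers of convex functions).** *For each $t\in\mathbb R^d$, let $F_t:\mathbb R^n\to\mathbb R$ be strictly convex with $F_t(\lambda)\to\infty$ as $|\lambda|\to\infty$. Then $F_t$ has a unique minimizer $\mu(t)$. If $F_t\to F_{t_0}$ uniformly on bounded sets as $t\to t_0$, then $\mu(t)\to\mu(t_0)$.*

## 3. Extrapolation methods

A predictor is *exact* if it equals $X(t_k)$ almost surely for $t_0=t_k$, $k=1,\dots,n$. It is *continuous* if its weights are continuous functions of the location $t_0$.

### 3.1. Least Scale Linear (LSL) predictor

The LSL predictor of $X(t_0)$ is the variable $X_\lambda$ for which the scale $\|g_\lambda-f_{t_0}\|_\alpha$ of the error is smallest. The following result is [7, Theorem 8]. It is deduced there from the theory of best approximation [3], and it is also a direct consequence of Lemma 1.

**Theorem 2.**

1. *The LSL predictor exists, is unique up to almost sure equality, and is exact.*
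2. *It is continuous if $X$ is stochastically continuous and $(X(t_1),\dots,X(t_n))^{\mathsf T}$ is full-dimensional.*

### 3.2. Maximization of Covariation Linear (MCL) predictor

The weights of the MCL predictor of $X(t_0)$ are the solutions of

$$\langle\lambda,a(t_0)\rangle\to\max\qquad\text{subject to}\qquad N(\lambda)=\sigma(t_0). \tag{2}$$

In place of (2), we minimize over all $\lambda\in\mathbb R^n$ the function

$$F_t(\lambda)=N(\lambda)^\alpha-\alpha\langle\lambda,a(t)\rangle=\int_E\Big(|g_\lambda|^\alpha-\alpha\,g_\lambda f_t^{\langle\alpha-1\rangle}\Big)\,dm. \tag{3}$$

**Theorem 3.** *Let $(X(t_1),\dots,X(t_n))^{\mathsf T}$ be full-dimensional. Then each $F_t$ has a unique minimizer $\mu(t)$, and the following holds for every $t_0\in\mathbb R^d$.*

1. *The MCL predictor at $t_0$ exists.*
2. *If $\kappa(t_i,t_0)\neq0$ for some $i$, then $\mu(t_0)\ne0$ and the only solution of (2) is*
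$$\lambda(t_0)=\frac{\sigma(t_0)}{N(\mu(t_0))}\,\mu(t_0). \tag{4}$$
3. *If $t_0=t_k$, then the only solution of (2) is $e_k$. In particular, the MCL predictor is exact.*
4. *Let $\kappa(t_i,t_0)\ne0$ for some $i$, and let $a$ and $\sigma$ be continuous at $t_0$, as is the case when $\kappa$ is continuous. Then the MCL weights are unique near $t_0$ and continuous at $t_0$.*

**Remark 1.** Assertions 1–4 contain the corresponding assertions of [7, Theorem 14]. Formula (4) is added, uniqueness is a conclusion of assertion 3 instead of a hypothesis, and assertion 4 requires continuity at a single point only.

The condition $a(t_0)\ne0$ cannot be dropped from assertions 2 and 4.

**Example 1.** Let $X(t)=tZ_1+Z_2$, $t\in\mathbb R$, where $Z_1,Z_2$ are independent symmetric $\alpha$-stable variables of unit scale. Take $n=1$ and $t_1=1$. The function $\kappa(s,t)=s\,t^{\langle\alpha-1\rangle}+1$ is continuous, and $a(t)=\kappa(1,t)$ changes sign at $t=-1$. For $t\neq-1$ the MCL weight is $\operatorname{sign}(t+1)\,\sigma(t)/\sigma(1)$. At $t=-1$ it jumps from $-1$ to $1$, and both values solve (2).

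## 4. Discussion and open problems

For $\alpha=2$ we have $2F_t(\lambda)=\operatorname{Var}(X_\lambda-X(t))-\operatorname{Var}X(t)$. Thus $\mu(t)$ is the vector of simple kriging weights, and (4) rescales it to match the variance of $X(t)$. For general $\alpha$, the quantity $F_t(\lambda)+\sigma(t)^\alpha$ is the Bregman divergence [1] between $g_\lambda$ and $f_t$ generated by $\|\cdot\|_\alpha^\alpha$. So the LSL predictor is a metric projection onto the span of the observations, and the MCL predictor is a rescaled Bregman projection onto the same space. This is why one lemma covers both. In the language of convex analysis [8], $\mu(t)$ is the gradient at $a(t)$ of the conjugate of $N^\alpha/\alpha$. None of these interpretations is used in the proofs.

The argument needs $\alpha>1$, because (1) fails otherwise. We have no analogue of (4) for $\alpha\le1$. Extrapolation in that range is discussed in [10, Section 4.4].

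## Appendix A. Proofs

*Proof of Lemma 1.* A finite convex function on $\mathbb R^n$ is continuous. So $F_t$ attains its minimum by the growth condition, and it does so only once by strict convexity.

Let $S$ be the sphere of radius $\varepsilon>0$ around $\mu(t_0)$. The inequality

$$\min_{S}F_t>F_t(\mu(t_0))$$

holds for $t=t_0$ and hence, by uniform convergence, for all $t$ near $t_0$. On the segment from $\mu(t_0)$ to $\mu(t)$, convexity gives $F_t\le F_t(\mu(t_0))$. For $t$ near $t_0$ this segment therefore misses $S$, so $|\mu(t)-\mu(t_0)|<\varepsilon$. ∎

### A.1. Proofs for the LSL predictor

*Proof of Theorem 2.* Passing to a maximal linearly independent subfamily of $f_{t_1},\dots,f_{t_n}$ does not change the set of variables $X_\lambda$. If this subfamily is empty, the only such variable is $0$. For existence and uniqueness we may therefore assume full-dimensionality.

The function $G_t(\lambda)=\|g_\lambda-f_t\|_\alpha^\alpha$ is strictly convex by (1), and $G_t(\lambda)^{1/\alpha}\ge N(\lambda)-\sigma(t)\to\infty$ as $|\lambda|\to\infty$. By Lemma 1 it has a unique minimizer. For $t_0=t_k$ the predictor $X(t_k)$ has error scale zero, which proves exactness.

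If $X$ is stochastically continuous, then

$$\sup_\lambda\big|G_t(\lambda)^{1/\alpha}-G_{t_0}(\lambda)^{1/\alpha}\big|\le\|f_t-f_{t_0}\|_\alpha\to0,\qquad t\to t_0.$$

Hence $G_t\to G_{t_0}$ uniformly on bounded sets, and Lemma 1 gives assertion 2. ∎

### A.2. Proofs for the MCL predictor

*Proof of Theorem 3.* The function $F_t$ is strictly convex by (1) with $h=0$. It tends to infinity with $|\lambda|$ because $N$ is a norm and $\alpha>1$. By Lemma 1 it has a unique minimizer $\mu(t)$.

*Assertions 1 and 2.* We omit $t_0$ from the notation. If $a=0$, every admissible vector solves (2), for instance $\sigma e_1/N(e_1)$.

Let $a\ne0$. Then $f_{t_0}\neq0$, so $\sigma>0$. Also $\mu\ne0$, since for small $\varepsilon>0$

$$F(\varepsilon a)=\varepsilon^\alpha N(a)^\alpha-\alpha\varepsilon|a|^2<0=F(0).$$

Put $r=\sigma/N(\mu)>0$. The admissible vectors in (2) are the vectors $r\nu$ with $N(\nu)=N(\mu)$. For these,

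$$\langle r\mu,a\rangle-\langle r\nu,a\rangle=\frac r\alpha\big(F(\nu)-F(\mu)\big),$$

which is positive unless $\nu=\mu$. So $r\mu$ is the only solution of (2).

*Assertion 3.* For every $v\in\mathbb R$, the convex function $u\mapsto|u|^\alpha-\alpha uv^{\langle\alpha-1\rangle}$ has derivative zero at $u=v$ and is therefore smallest there. For $t=t_k$, the choice $\lambda=e_k$ thus minimizes the integrand in (3) at every point of $E$, so $\mu(t_k)=e_k$. As $\kappa(t_k,t_k)^{1/\alpha}=\sigma(t_k)=N(e_k)>0$, formula (4) applies and gives $\lambda(t_k)=e_k$.

*Assertion 4.* We have $|F_t(\lambda)-F_{t_0}(\lambda)|\le\alpha|\lambda|\,|a(t)-a(t_0)|$, so $\mu$ is continuous at $t_0$ by Lemma 1. For $t$ near $t_0$ we have $a(t)\ne0$. By assertion 2, the weights at such $t$ are unique and equal $\sigma(t)\mu(t)/N(\mu(t))$, which is continuous at $t_0$. ∎
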